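# Dequantizing prediction without a low-rank assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum-inspired algorithms match quantum linear algebra up to a polynomial on low-rank data, and provably fail to do so on sparse data of high rank. We show that, for regularized regression, this failure disappears when the goal is prediction. Given $\ell^2$-norm sampling access to features $X$ and labels $Y$ whose rows have norm at most one, our classical algorithm predicts a held-out row of $Y$ with mean squared error at most $\varepsilon$ above the optimal ridge objective per row. It works for every ridge parameter $\lambda\gtrsim 1/\varepsilon^2$ and takes time $\operatorname{poly}(\alpha^2/\lambda,1/\varepsilon)$, where $\alpha$ bounds the spectral norms of the entrywise absolute values of $X$ and $Y$. The time does not otherwise depend on dimension, rank, or Frobenius norm. The best such $\alpha$ is a lower bound on the normalization of block-encodings built by preparing row and column states. So no such data structure gives quantum regression an exponential speedup for this task, although reproducing the output of quantum regression is exponentially hard in the same regime.

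As an application, we obtain a classical recommendation system in the model of Kerenidis and Prakash whose time is polynomial in the ratio of rank to stable rank. When each user likes few products, it can be exponentially faster than both their quantum algorithm and Tang's classical one.

## 1 Introduction

### 1.1 Quantum Machine Learning

Tang [Tan19] showed that the quantum recommendation algorithm of Kerenidis and Prakash [KP17] can be simulated with polynomial overhead, because the data structure that prepares its quantum states also supports classical sampling. Tang expected that a better state preparation data structure would not bring the exponential speedup back [Tan19, §1.4]. This paper is about whether that expectation is right.

**Where dequantization stops.** A data structure gives a quantum algorithm a block-encoding of $X/\alpha$ for some normalization $\alpha$. Resolving singular values down to $\sigma$ then costs about $\alpha/\sigma$ calls [CGJ19, GSLW19]. The structure in [KP17] has $\alpha=\|X\|_F$. Tang's algorithm and its successors [CGL+22, BT24] take time polynomial in $\|X\|_F/\sigma$, which is small only when few singular values exceed $\sigma$. At fixed condition number and accuracy, the remaining gap for linear systems and regression is now known to be quartic [CHKO26].

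Better data structures do exist. Sparse access [HHL09] and the reweighted trees of [KP20] can make $\alpha$ exponentially smaller than $\|X\|_F$. For sparse matrices, the known dimension-free simulations take time exponential in $\alpha/\sigma$ [GL22]. A polynomial simulation is impossible: the problems are BQP-hard [HHL09], and there are unconditional exponential query lower bounds [MS24], even with sampling access [GL24]. As a statement about linear algebra, the expectation is therefore false. High-rank data has remained a natural place to look for an exponential speedup in machine learning.

**What the lower bounds leave open.** These bounds concern reproducing a specified vector, such as the output of ridge regression. A learner has a different obligation: it must be close to the *true label* of an example whose label it has not seen. It may use any vector that does this equally well.

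We show that this freedom removes the exponential gap, with no assumption on the rank or the distribution of the data. Our result covers regression with exponentially many outputs, where the answer is a sample from the predicted vector. This is the form in which quantum linear algebra returns its answers, and recommendation is an instance of it.

The result suggests an addition to Tang's guideline on matching input assumptions: *a quantum learner should be compared with every classical algorithm that predicts equally well, including those that cannot simulate it.*

**Related work.** Ciliberto et al. [CRRW20] argue that quantum learners need time polynomial in the number of examples to reach the best statistical accuracy. That argument does not address fixed accuracy, where the quantum algorithms can be polylogarithmic. Huang et al. [HBM+21] show that training data can make quantum models classically predictable, using learners that read the training set. In our setting, the training set may be exponentially large, and a constant fraction of it may be needed to predict well on most examples. Subsampling it once does not suffice. Our result does not concern advantages from quantum feature maps [LAT21] or advantages in memory [ZZN+26].

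### 1.2 Recommendation Systems

In the model of [KP17, Tan19], a binary matrix $T$ records which of $n$ products each of $m$ users likes. It is close to a matrix of rank $k$, and a random fraction of its entries is revealed. A recommendation for user $i$ is a sample from an approximation of the full row $T_i$. Both papers take time polynomial in $k$.

Small $k$ is a strong assumption when $T$ is sparse. Suppose each user likes $s$ products and all products are equally popular. Then every singular value is at most $\|T\|_F\sqrt{s/n}$, so a useful approximation has $k\gtrsim n/s$. For $s=100$, both algorithms take time polynomial in $n$.

A better data structure could speed up the quantum algorithm here. However, no block-encoding has normalization below the spectral norm. At the threshold used in [KP17], the ratio $\alpha/\sigma$ therefore remains at least of order $\sqrt\kappa$, where
$$\kappa=k\,\|T\|_2^2/\|T\|_F^2$$
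is the rank divided by the stable rank. Our classical algorithm takes time polynomial in $\kappa$. Under its hypotheses, $\kappa\le\min(k,s)$. It needs no preprocessing beyond inserting each rating into sampling trees.

### 1.3 Algorithm Sketch

Let $X$ and $Y$ have $m$ rows, each of norm at most one. Write $|X|$ for the entrywise absolute value, and let $\alpha$ bound the spectral norms of $|X|$ and $|Y|$. Set $K=\alpha^2/\lambda$. Given block-encodings with normalization $\alpha$, standard quantum algorithms sample from a ridge prediction of constant norm using $\tilde O(K)$ calls [CGJ19, GSLW19].

**Theorem (1, informal).** *Suppose $\lambda\gtrsim1/\varepsilon^2$. Given sampling access to $X$ and to all rows of $Y$ except the $i$th, a classical algorithm can query a prediction of $Y_i$ in time $\operatorname{poly}(K,1/\varepsilon)$. It can also sample from the prediction, with overhead inverse to its squared norm. The expected squared error, summed over $i$, is at most*
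$$\min_W\big(\|XW-Y\|_F^2+\lambda\|W\|_F^2\big)+\varepsilon m .$$

The algorithm's error is measured on held-out rows, while $W$ may be fitted to all rows.

**Theorem (2, informal).** *Suppose no user likes many more products than average, and $k$ is small compared with both $m$ and the effective number of products. Then recommendations of the quality obtained in [KP17, Tan19] can be produced classically in time $\operatorname{poly}(\kappa,1/\varepsilon)\log(mn)$.*

Theorem 1 cannot be proved by simulating the quantum algorithm.

**Theorem (3, informal).** *For every constant $\lambda\ge1$, there are inputs with $K=\operatorname{polylog}(m)$ on which sampling from the ridge prediction takes $m/\operatorname{polylog}(m)$ classical queries, for a third of all rows.*

We also show that quantum algorithms need $\Omega(\sqrt K)$ queries for the task in Theorem 1. At fixed small accuracy, its worst-case query complexity is thus $K^{\Theta(1)}$ both classically and quantumly.

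The algorithm has three ingredients.

First, we call $(i,j)$ a *candidate* if a short random walk is likely to lead from example $i$, through a feature and another example, to label $j$. We prove that no linear map of small Frobenius norm gains much on the non-candidates. We can therefore predict zero there, however long-range the computation behind the optimal $W$ may be.

Second, to predict a candidate $(i,j)$, we run the walk backwards from $j$. After a thinning step, this samples the other candidates for $j$, and $i$ is distributed like one more of them. We train a new linear predictor on these few examples. It need not resemble the ridge solution. An online regret bound shows that it is about as accurate on this population.

Third, the forward walk proposes each label with a probability that we control exactly. Rejection sampling then turns predictions of entries into samples from the predicted row.

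Several of these tools are old. Training a separate model for each query is local learning [BV92]. Random walks are used to find large entries of matrix products in [CL99], and three-step walks are used for recommendations in [CLRS14]. Our thinning step is a variant of the coverage method of [KLM89]. The regret bound is that of [CLW96], combined with sampled inner products as in [CHW12, Tan19]. The new steps are the bound on non-candidates (Lemma 4.5) and the coupling that turns regret into held-out error (Proposition 4.6).

### 1.4 Further Questions

First, our theorem does not cover weak regularization. Some restriction is necessary, since no algorithm can meet its guarantee when $\lambda<1/\varepsilon-1$ (Section 2.1). Still, a nearly interpolating predictor can have small held-out error on particular inputs, and we do not rule out a quantum advantage there.

Second, our exponents are large: $K^6$ for a query and $K^{10}$ for a sample. We do not know the true exponents, and a large polynomial speedup remains possible.

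## 2 Definitions

For a matrix $A$, we write $A_i$ for a row, $A^{(j)}$ for a column, and $A_{-i}$ for $A$ with row $i$ set to zero. The norms $\|A\|_2$ and $\|A\|_F$ are the spectral and Frobenius norms, and vector norms are Euclidean. We often use the fact that $0\le A\le B$ entrywise implies $\|A\|_2\le\|B\|_2$. Elementary real operations, random draws, and dictionary lookups take unit time.

### 2.1 Prediction

An *instance* is a pair $X\in\mathbb R^{m\times d}$, $Y\in\mathbb R^{m\times n}$ with all row norms at most one, together with numbers $\lambda>0$ and
$$\alpha\ge\max\big(\||X|\|_2,\ \||Y|\|_2,\ \sqrt\lambda\big).$$
We define
$$K=\alpha^2/\lambda,\qquad \mathrm{OPT}_\lambda=\min_W\big(\|XW-Y\|_F^2+\lambda\|W\|_F^2\big),$$
and denote the minimizer by $W_\lambda$. The loss is summed over rows, so the ridge parameter per example is $\lambda/m$.

A *held-out prediction* $\hat Y_{ij}$ is a random number computed from $i$, $j$, $X$ and $Y_{-i}$. Our goal is
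$$\sum_{i,j}\mathrm E(\hat Y_{ij}-Y_{ij})^2\le \mathrm{OPT}_\lambda+\varepsilon m. \tag{$\star$}$$

This requires a lower bound on $\lambda$. If $X$ is the identity and $Y$ is a column of random signs, then $\mathrm{OPT}_\lambda=m\lambda/(1+\lambda)$, while held-out predictions have expected error at least $m$. So $(\star)$ forces $\varepsilon\ge1/(1+\lambda)$.

### 2.2 Sampling

For $x\ne0$, the distribution $\mathcal D_x$ gives $l$ probability $x_l^2/\|x\|^2$. *Sampling access* to $A$, written $\mathrm{SQ}(A)$, lets us read an entry, read the norm of a row or column, and sample from $\mathcal D_{A_i}$ or $\mathcal D_{A^{(j)}}$, each at unit cost. These operations are all available in the model of the lower bounds [GL24, CHKO26].

Our procedures may fail and return $\bot$. If one step of a procedure fails, so does the procedure, unless we say otherwise. To *draw from* a vector $x$ of norm at most one means to return $l$ with probability $x_l^2$, and $\bot$ with the remaining probability. Sampling access allows this for every row of $X$ and $Y$.

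## 3 Data Structure

**Proposition 3.1** ([KP17]; [Tan19, Proposition 3.2]). *An $m\times n$ matrix can be stored so that updating an entry, reading an entry, reading a row norm, and sampling from a row each take $O(\log mn)$ time.*

Storing both $A$ and $A^T$ gives $\mathrm{SQ}(A)$. It also gives $\mathrm{SQ}(A_{-i})$, since we can set $A_{ij}$ to zero while operating on column $j$.

Quantum data structures for matrices typically prepare a state $\psi_i$ for each row and a state $\phi_l$ for each column, and encode $A_{il}/\alpha$ as a product of their amplitudes. This describes the Frobenius encoding [KP17], the reweighted encodings [KP20, CGJ19], and the sparse encoding [GSLW19]. The following standard observation, familiar from quantum walks [Chi10], explains our choice of parameter.

**Lemma 3.2.** *If $|A_{il}|\le\alpha|\psi_i(l)||\phi_l(i)|$ for vectors $\psi_i,\phi_l$ of norm at most one, then $\||A|\|_2\le\alpha$.*

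*Proof.* For unit vectors $u$ and $v$, Cauchy–Schwarz gives
$$u^T|A|v\le\alpha\Big(\sum_{i,l}u_i^2|\psi_i(l)|^2\Big)^{1/2}\Big(\sum_{i,l}v_l^2|\phi_l(i)|^2\Big)^{1/2}\le\alpha.\qquad\square$$

So our algorithm, using only $\ell^2$-norm sampling, competes with the best encoding of this kind. For nonnegative data, $\||A|\|_2=\|A\|_2$, and it competes with every block-encoding.

## 4 Main Algorithm

We prove $(\star)$ with $49\varepsilon$ in place of $\varepsilon$, assuming $\varepsilon\le1/4$ and $\lambda\ge16/\varepsilon^2$, and rescale at the end. The parameters are
$$\Lambda_Y=\frac{\alpha^2}{\varepsilon^2},\qquad \Lambda_X=\frac{K^2\alpha^2}{\varepsilon^2},\qquad t=\Big\lceil\frac K{\varepsilon^3}\Big\rceil,\qquad \theta=\frac1{t\Lambda_X},$$
$$N=\Big\lceil\frac4{\varepsilon\lambda\theta}\Big\rceil,\qquad r=N\theta,\qquad M=\Big\lceil\frac{rt\alpha^2}{\varepsilon}\Big\rceil .$$
A prediction will use at most $N$ walks and at most $M$ examples. Since $4/(\varepsilon\lambda\theta)=4tK^3/\varepsilon^3\ge1$, we have
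$$\frac4{\varepsilon\lambda}\le r\le\frac8{\varepsilon\lambda}\le\varepsilon,\qquad N=\Theta(K^4/\varepsilon^6),\qquad M=\Theta(K^2/\varepsilon^5). \tag{1}$$

### 4.1 Sampling Candidates

We first show that entries that are very small relative to their column carry little mass.

**Lemma 4.1.** *Let $A$ have $m$ rows of norm at most one, with $\||A|\|_2\le\alpha$. The entries with $A_{il}^2\le\|A^{(l)}\|^2/\Lambda$ have sum of squares at most $\alpha m/\sqrt\Lambda$.*

*Proof.* Let $v$ be the vector of column norms, so $\|v\|=\|A\|_F\le\sqrt m$. The sum is at most
$$\Lambda^{-1/2}\sum_{i,l}|A_{il}|v_l=\Lambda^{-1/2}\,\mathbf 1^T|A|v\le\Lambda^{-1/2}\alpha m.\qquad\square$$

Let $\tilde X$ keep the entries of $X$ with $X_{il}^2>\|X^{(l)}\|^2/\Lambda_X$ and set the others to zero. Its entries can be read in constant time. Let $G=|\tilde X||\tilde X|^T$. Then $G$ is symmetric, and
$$\|X-\tilde X\|_F^2\le\varepsilon m/K,\qquad 0\le G_{ia}\le1,\qquad \sum_{i,a}G_{ia}\le\alpha^2m. \tag{2}$$

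Fix a set of rows $I\subseteq[m]$. Rows outside $I$ will define the candidates, and rows inside $I$ will be used for training and testing. Fix also numbers $\nu_j\ge\sum_{a\notin I}Y_{aj}^2$. Define the subprobability distribution
$$\pi_j(a)=Y_{aj}^2/\nu_j\quad(a\notin I),$$
with $\pi_j(a)=0$ if $a\in I$ or $\nu_j=0$. For $i\in I$, set
$$z_{ij}=\sum_aG_{ia}\pi_j(a),\qquad c_{ij}=1-(1-z_{ij})^t .$$
We think of $c_{ij}$ as the probability that $(i,j)$ is a candidate. The algorithm never computes it.

**Lemma 4.2.** *Suppose we have $\mathrm{SQ}(X)$, and can test membership in $I$, sample from each $\pi_j$, and draw from $Y_a$ for $a\notin I$, all in constant time. Then each of the following takes $O(t)$ time.*

- $\mathrm{Flip}(i,j)$, *for $i\in I$, returns heads with probability $c_{ij}$.*
- $\mathrm{Back}(j)$ *returns each $i\in I$ with probability $\theta c_{ij}$, and otherwise $\bot$.*
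- $\mathrm{Forward}(i)$, *for $i\in I$, returns each $j$ with probability $\theta\nu_jc_{ij}$, and otherwise $\bot$.*

*Proof.* We build three primitives.

*A coin of bias $z_{ij}$.* Sample $a$ from $\pi_j$. Pick one of $X_i$ and $X_a$ uniformly, and draw $l$ from it. Return heads with probability $2|\tilde X_{il}\tilde X_{al}|/(X_{il}^2+X_{al}^2)$, treating any failure as tails. Given $a$, the index $l$ has probability $(X_{il}^2+X_{al}^2)/2$, so heads has probability $G_{ia}$.

*A step from $i$.* Draw $l$ from $X_i$ and sample $a$ from $\mathcal D_{X^{(l)}}$. Fail if $\tilde X_{il}\tilde X_{al}=0$. Otherwise return $a$ with probability
$$\frac{\|X^{(l)}\|^2}{\Lambda_X|X_{il}X_{al}|},$$
which is at most one by the definition of $\tilde X$. Multiplying the three probabilities and summing over $l$ shows that the step returns $a$ with probability $G_{ia}/\Lambda_X$.

*Thinning $(i,j)$.* Choose $u$ uniformly from $\{0,\dots,t-1\}$, flip $u$ coins of bias $z_{ij}$, and pass if all are tails. The probability of passing, multiplied by $z_{ij}$, is
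$$\frac{z_{ij}}t\sum_{u<t}(1-z_{ij})^u=\frac{c_{ij}}t .$$

Flip returns heads if any of $t$ coins of bias $z_{ij}$ does.

Back samples $a$ from $\pi_j$, steps from $a$ to some $i$, and fails unless $i\in I$. It reaches $i$ with probability $z_{ij}/\Lambda_X$, and returns $i$ if $(i,j)$ passes thinning.

Forward steps from $i$ to some $a$, fails unless $a\notin I$, and draws $j$ from $Y_a$. It reaches $j$ with probability $\nu_jz_{ij}/\Lambda_X$, and returns $j$ if $(i,j)$ passes thinning. $\square$

### 4.2 Regression on a Short Sequence

Consider at most $M$ examples $(x_u,y_u)$, where each $x_u$ is a row of $X$ and $y_u\in\mathbb R$. To estimate $\langle x_u,x_v\rangle$, draw $l$ from $x_u$ and return $x_v(l)/x_u(l)$, or zero on failure. As in [Tan19, Proposition 4.2], this estimate is unbiased and has second moment at most one. Let $\hat k_{uv}$ be the mean of $\lceil\varepsilon M\rceil$ such estimates, drawn independently for each pair.

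The procedure Regress computes the successive guesses
$$g_u=\varepsilon\sum_{v<u}(y_v-g_v)\,\hat k_{uv}.$$
This is online gradient descent with step size $\varepsilon$. It takes $O(\varepsilon M^3)$ time, and $g_u$ does not depend on $y_u$.

**Lemma 4.3.** *For every fixed sequence and every vector $w$,*
$$\mathrm E\sum_u(g_u-y_u)^2\le\sum_u(\langle w,x_u\rangle-y_u)^2+\frac{\|w\|^2}\varepsilon+4\varepsilon\sum_uy_u^2 .$$
*Moreover, $\mathrm E g_u^2\le2\varepsilon\sum_{v<u}y_v^2$ for each $u$.*

The proof is in Appendix A.

### 4.3 Predicting a Row

We would like $\nu_j$ to be about $\|Y^{(j)}\|^2$, whichever row is held out. That norm depends on the hidden label, so we use randomized rounding. For $\omega\in[0,1)$ and $x>0$, let $\lceil x\rceil_\omega$ be the least number of the form $2^{e+\omega}$, with $e\in\mathbb Z$, that is at least $x$. Set $\lceil0\rceil_\omega=0$.

> **Algorithm 1: Held-out prediction**
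>
> **Setup$(i)$.** Choose $\omega\in[0,1)$ uniformly. Put $i$ in $I$, and put every other row in $I$ independently with probability $1/2$. Define
> $$\nu_j=\big\lceil\|Y_{-i}^{(j)}\|^2\big\rceil_\omega,\qquad \tau_j=\sqrt{\nu_j/(\varepsilon^2\lambda)}.$$
> Let $\mathrm{clip}_j$ be the projection onto $[-\tau_j,\tau_j]$.
>
> **Guess$(i,j)$.**
> 1. Choose $J$ uniformly from $\{0,\dots,N-1\}$ and call $\mathrm{Back}(j)$ a total of $J$ times, ignoring failures. Let $a_1,\dots,a_u$ be the distinct rows returned, in order of first appearance.
> 2. If $i$ is among them, or if $u\ge M$, return $0$.
> 3. Run Regress on $(X_{a_1},Y_{a_1j}),\dots,(X_{a_u},Y_{a_uj})$ followed by $X_i$. Return the guess for $X_i$.
>
> **Query$(i,j)$.** Run Setup$(i)$. If $\mathrm{Flip}(i,j)$ is heads, return $\mathrm{clip}_j(\mathrm{Guess}(i,j))$. Otherwise return $0$.
>
> **Sample$(i)$.** Repeat the following round until it produces an output. Run Setup$(i)$ afresh and let $j=\mathrm{Forward}(i)$. If $j\ne\bot$, output $j$ with probability $\mathrm{clip}_j(\mathrm{Guess}(i,j))^2/\tau_j^2$.

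Setup is lazy: a row's membership in $I$ is drawn and recorded when it is first needed, and $\nu_j$ is computed on demand. To sample from $\pi_j$, sample $a$ from column $j$ of $Y_{-i}$, fail if $a\in I$, and otherwise keep $a$ with probability $\|Y_{-i}^{(j)}\|^2/\nu_j$. Thus the algorithm uses only $\mathrm{SQ}(X)$ and $\mathrm{SQ}(Y_{-i})$.

For the analysis, define the *ideal run* of Query by replacing $\nu_j$ everywhere with
$$\nu_j^*=\big\lceil\|Y^{(j)}\|^2\big\rceil_\omega,\qquad\text{so that}\qquad \|Y^{(j)}\|^2\le\nu_j^*\le2\|Y^{(j)}\|^2 .$$
In ideal runs, the numbers $c_{aj}$ depend on $I$ and $\omega$, but not on which row of $I$ is held out.

**Lemma 4.4.** *Let $g$ be the output of a real or ideal run of* Query$(i,j)$ *before clipping. Then*
$$\mathrm E[g^2\mid I,\omega]\le16\|Y^{(j)}\|^2/\lambda\le\varepsilon^2\|Y^{(j)}\|^2 .$$

*Proof.* Each row is used for training with probability at most $N\theta=r$. Lemma 4.3 gives the bound $2\varepsilon r\|Y^{(j)}\|^2$. Now apply (1) and $\lambda\ge16/\varepsilon^2$. $\square$

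### 4.4 Analysis of the Ideal Run

Throughout this subsection we use $\nu_j^*$. Fix any $W$, and define its *gain* over the zero prediction by
$$\Gamma_{ij}=Y_{ij}^2-\big((XW)_{ij}-Y_{ij}\big)^2 .$$
The gain satisfies both $\Gamma_{ij}\le Y_{ij}^2$ and $\Gamma_{ij}\le2Y_{ij}(XW)_{ij}$.

Let $h_{ij}=\mathrm E[1-c_{ij}]$, where the expectation is over Setup$(i)$. This is the probability that $(i,j)$ is not a candidate. The next lemma says that little is lost by ignoring such pairs.

**Lemma 4.5.** $\displaystyle\sum_{i,j}h_{ij}\Gamma_{ij}\le\frac\lambda2\|W\|_F^2+19\varepsilon m$.

*Proof.* Let $S_j=\{i:Y_{ij}^2>\|Y^{(j)}\|^2/\Lambda_Y\}$. By Lemma 4.1, the pairs with $i\notin S_j$ contribute at most $\varepsilon m$. Set $R_{ij}=h_{ij}Y_{ij}$ for $i\in S_j$, and $R_{ij}=0$ otherwise. The remaining pairs contribute at most
$$2\langle R,XW\rangle\le2\|X^TR\|_F\|W\|_F\le2\big\||X|^T|R|\big\|_F\|W\|_F. \tag{3}$$

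We claim that an entry with many similar rows in its column is rarely missed. For $i\in S_j$, let $s_{ij}=\sum_{a\in S_j\setminus\{i\}}G_{ia}$. Put $\beta=1/(2\varepsilon\lambda)\le1$. Every $a\in S_j\setminus I$ has $\pi_j(a)\ge1/(2\Lambda_Y)$, and $t\ge\Lambda_Y/(\varepsilon\lambda)$. Hence
$$1-c_{ij}\le e^{-tz_{ij}}\le\exp\Big(-\beta\sum_{a\in S_j\setminus I}G_{ia}\Big).$$
Each $a\ne i$ lies outside $I$ independently with probability $1/2$. Since $(1+e^{-x})/2\le e^{-x/4}$ on $[0,1]$, we get
$$h_{ij}\le e^{-\beta s_{ij}/4}.$$
Using $G_{ii}\le1$ and $\varepsilon\lambda\ge1$, it follows that
$$h_{ij}^2\sum_{a\in S_j}G_{ia}\le1+s_{ij}e^{-\beta s_{ij}/2}\le1+\frac1\beta\le3\varepsilon\lambda .$$
By the symmetry of $G$ and the inequality $2|R_{ij}R_{aj}|\le R_{ij}^2+R_{aj}^2$,
$$\big\||\tilde X|^T|R|\big\|_F^2=\sum_j\sum_{i,a\in S_j}G_{ia}|R_{ij}R_{aj}|\le\sum_j\sum_{i\in S_j}R_{ij}^2\sum_{a\in S_j}G_{ia}\le3\varepsilon\lambda m .$$

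For the entries removed from $X$, note that $|R|\le|Y|$ entrywise. By (2),
$$\big\||X-\tilde X|^T|R|\big\|_F^2\le\alpha^2\|X-\tilde X\|_F^2\le\varepsilon\lambda m .$$
So $\||X|^T|R|\|_F\le3\sqrt{\varepsilon\lambda m}$. The right side of (3) is therefore at most
$$6\sqrt{\varepsilon\lambda m}\,\|W\|_F\le\frac\lambda2\|W\|_F^2+18\varepsilon m.\qquad\square$$

We now show that the algorithm collects nearly all of the gain on the candidates.

**Proposition 4.6.** *Let $g_{ij}$ be the output of the ideal run of* Query$(i,j)$ *before clipping. Then*
$$\sum_{i,j}\mathrm E(g_{ij}-Y_{ij})^2\le\|XW-Y\|_F^2+\lambda\|W\|_F^2+31\varepsilon m .$$

*Proof.* Fix $I$ and $\omega$, and write $\mathrm E'$ for expectation with these fixed. For $i\in I$, let $\mathcal A_{ij}$ be the event that the ideal run on $(i,j)$ reaches step 3 of Guess. Let $c'_{ij}$ be its probability. Outside this event, $g_{ij}=0$.

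**One experiment represents all held-out rows.** Fix $j$. Call $\mathrm{Back}(j)$ exactly $N$ times, holding no row out. Let $a_1,a_2,\dots$ be the distinct rows returned, stopping at $M$ rows. Run Regress on the examples $(X_{a_u},Y_{a_uj})$ to get guesses $g_u$. We claim that, for every function $\varphi$,
$$\mathrm E'\sum_u\varphi(a_u,g_u)=r\sum_{i\in I}\mathrm E'\big[\varphi(i,g_{ij})\mathbf 1_{\mathcal A_{ij}}\big]. \tag{4}$$

Call number $J+1$ adds row $i$ to the list exactly when two things happen:

- It returns $i$. This has probability $\theta c_{ij}$, independently of the earlier calls.
- The first $J$ calls did not return $i$, and returned fewer than $M$ distinct rows.

The second condition is exactly the condition under which Guess$(i,j)$ reaches step 3 after those $J$ calls. In that case, the two guesses for $X_i$ have the same distribution. In Query, the probability of flipping heads and choosing this $J$ is $c_{ij}/N$. The ratio of $\theta c_{ij}$ to $c_{ij}/N$ is $r$, so summing over $i$ and $J$ proves (4).

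Condition on the list and apply Lemma 4.3 with $w=W^{(j)}$. Subtract $\sum_uY_{a_uj}^2$ from both sides, take expectations, and apply (4) to each sum. Dividing by $r$ gives
$$\sum_{i\in I}\mathrm E'\big[(g_{ij}-Y_{ij})^2-Y_{ij}^2\big]\le-\sum_{i\in I}c'_{ij}\Gamma_{ij}+\frac{\|W^{(j)}\|^2}{\varepsilon r}+4\varepsilon\|Y^{(j)}\|^2. \tag{5}$$

**Step 2 of Guess loses little.** Row $i$ is returned with probability at most $r$. The expected number of rows returned is at most $r\sum_{a\in I}c_{aj}$. By Markov's inequality,
$$0\le c_{ij}-c'_{ij}\le r+\frac rM\sum_{a\in I}c_{aj}.$$
Since $c_{aj}\le tz_{aj}$ and $\|Y^{(j)}\|^2\le\nu_j^*$, (2) gives
$$\sum_j\|Y^{(j)}\|^2\sum_{a\in I}c_{aj}\le t\sum_{a,b}G_{ab}\|Y_b\|^2\le t\alpha^2m .$$
Using $\Gamma_{ij}\le Y_{ij}^2$, we conclude that
$$\sum_j\sum_{i\in I}(c_{ij}-c'_{ij})\Gamma_{ij}\le rm+\frac{rt\alpha^2m}{M}\le2\varepsilon m .$$
Sum (5) over $j$ and use $1/(\varepsilon r)\le\lambda/4$. This gives
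$$\sum_j\sum_{i\in I}\Big(\mathrm E'(g_{ij}-Y_{ij})^2-Y_{ij}^2+c_{ij}\Gamma_{ij}\Big)\le\frac\lambda4\|W\|_F^2+6\varepsilon m .$$

**Averaging over the split.** Take $\omega$ uniform, and take $I$ to be a uniformly random subset of $[m]$. Each $i$ lies in $I$ with probability $1/2$. Conditioned on that event, $I$ is distributed as in Setup$(i)$. Taking expectations and doubling gives
$$\sum_{i,j}\Big(\mathrm E(g_{ij}-Y_{ij})^2-Y_{ij}^2+(1-h_{ij})\Gamma_{ij}\Big)\le\frac\lambda2\|W\|_F^2+12\varepsilon m .$$
Finally, $\sum_{i,j}(Y_{ij}^2-\Gamma_{ij})=\|XW-Y\|_F^2$, and Lemma 4.5 bounds $\sum_{i,j} h_{ij}\Gamma_{ij}$. $\square$

### 4.5 Proof of Theorem 1

**Theorem 1.** *There is an absolute constant $C$ with the following property. Consider an instance as in Section 2.1, with $\varepsilon\in(0,1]$ and $\lambda\ge C/\varepsilon^2$. There are classical algorithms that, given $i$, $\mathrm{SQ}(X)$ and $\mathrm{SQ}(Y_{-i})$, do the following.*

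1. *Given $j$, output a random number $\hat Y_{ij}$ in time $O(K^6/\varepsilon^{14})$, such that*
$$\sum_{i,j}\mathrm E(\hat Y_{ij}-Y_{ij})^2\le\mathrm{OPT}_\lambda+\varepsilon m .$$
2. *Output an exact sample from $\mathcal D_{V_i}$, where $V_{ij}=(\mathrm E\hat Y_{ij}^2)^{1/2}$, in expected time $O\big(K^{10}/(\varepsilon^{21}\|V_i\|^2)\big)$, provided $V_i\ne0$.*

*The matrix $V$ satisfies $\|V-|Y|\|_F^2\le\mathrm{OPT}_\lambda+\varepsilon m$.*

*Proof.* Let $\hat Y_{ij}$ be the output of Query$(i,j)$, and let $\hat Y^*_{ij}$ be the clipped output of the ideal run. Both vanish on zero columns of $Y$, so we ignore those columns.

**Correctness.** We first bound the cost of clipping in the ideal run. Fix $\omega$. If $|Y_{ij}|\le\tau_j$, clipping cannot increase the squared error. Otherwise it increases the squared error by at most $2|Y_{ij}||g_{ij}|$. In the ideal run $\tau_j\ge\|Y^{(j)}\|/(\varepsilon\sqrt\lambda)$, so
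$$\sum_{i:\,|Y_{ij}|>\tau_j}|Y_{ij}|\le\frac{\|Y^{(j)}\|^2}{\tau_j}\le\varepsilon\sqrt\lambda\,\|Y^{(j)}\| .$$
Lemma 4.4 gives $\mathrm E[|g_{ij}|\mid\omega]\le4\|Y^{(j)}\|/\sqrt\lambda$. Clipping therefore adds at most $8\varepsilon\|Y\|_F^2\le8\varepsilon m$ to the total error.

Next we compare real and ideal runs. Let $x=Y_{ij}^2/\|Y^{(j)}\|^2$. The scales $\nu_j$ and $\nu_j^*$ differ only when a point of $\mathbb Z+\omega$ separates the base-two logarithms of the two squared norms. This has probability at most
$$\min\big(1,-\log_2(1-x)\big)\le2x .$$
If the scales agree, the two runs have the same distribution. For any other $\omega$, Lemma 4.4 gives
$$\mathrm E\big[(\hat Y_{ij}-Y_{ij})^2-(\hat Y^*_{ij}-Y_{ij})^2\,\big|\,\omega\big]\le\mathrm E\big[\hat Y_{ij}^2+2|Y_{ij}|(|\hat Y_{ij}|+|\hat Y^*_{ij}|)\,\big|\,\omega\big]\le5\varepsilon\|Y^{(j)}\|^2 .$$
So the expected error at $(i,j)$ grows by at most $10\varepsilon Y_{ij}^2$.

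Together with Proposition 4.6 for $W=W_\lambda$, the total error is at most $\mathrm{OPT}_\lambda+49\varepsilon m$. Running the algorithm with $\varepsilon/49$ proves the first error bound, with $C=16\cdot49^2$.

By Lemma 4.2, given $I$ and $\omega$, one round of Sample outputs $j$ with probability
$$\theta\nu_jc_{ij}\,\frac{\mathrm E[\mathrm{clip}_j(\mathrm{Guess}(i,j))^2\mid I,\omega]}{\tau_j^2}=\theta\varepsilon^2\lambda\;\mathrm E[\hat Y_{ij}^2\mid I,\omega].$$
If $\nu_j=0$, then $j$ is never proposed and $\hat Y_{ij}=0$. Averaging over the setup, the probability is $\theta\varepsilon^2\lambda V_{ij}^2$. Rounds are independent, so the output has distribution $\mathcal D_{V_i}$.

The triangle inequality in $L^2$ gives $(V_{ij}-|Y_{ij}|)^2\le\mathrm E(\hat Y_{ij}-Y_{ij})^2$. This proves the last claim.

**Runtime.** By (1), a query or a round of Sample takes time $O(Nt+\varepsilon M^3)=O(K^6/\varepsilon^{14})$. A round succeeds with probability $\theta\varepsilon^2\lambda\|V_i\|^2\ge4\varepsilon\|V_i\|^2/N$. The expected number of rounds is thus $O(K^4/(\varepsilon^7\|V_i\|^2))$. $\square$

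We record three consequences and variants.

- **Spectral methods.** Ridge regression with parameter $\sigma^2$, and least squares restricted to singular values above $\sigma$, both produce a $W$ with $\|W\|_F^2\le m/\sigma^2$. If $\sigma^2\ge C/\varepsilon^3$, take $\lambda=\varepsilon\sigma^2$. Our held-out error is then at most the *training* error of any such $W$ plus $2\varepsilon m$, with query time $\operatorname{poly}(\alpha/\sigma,1/\varepsilon)$. It does not matter how $W$ is computed.

- **Fresh test points.** Suppose the rows are i.i.d. copies of $(x,y)$, the last row is the test point, and $\alpha$ is a valid bound with probability $1-\delta$. When the bound fails, the proof still applies with $W=0$, since then $\Gamma=0$. The total error in that case is at most $(1+\varepsilon)m$. By exchangeability, the expected test error is at most
$$\min_W\Big(\mathrm E\|xW-y\|^2+\frac\lambda m\|W\|_F^2\Big)+\varepsilon+\delta .$$

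- **Polynomial features.** For an integer $e\ge1$, the theorem also holds with $W$ acting on the rows $X_i^{\otimes e}$, with the same $\alpha$ and an extra factor $e$ in time. In Regress, replace each basic estimate by a product of $e$ independent ones. Inequality (3) still holds because $|\langle X_i,X_a\rangle|^e\le\langle|X_i|,|X_a|\rangle$, and nothing else changes. For unit rows, these models include the outcome probabilities of any measurement on $\lfloor e/2\rfloor$ copies of the state $|X_i\rangle$ when $e$ is even.

## 5 Application to Recommendations

### 5.1 Preference Matrix

Let $T\in\{0,1\}^{m\times n}$ be nonzero. In this section, $T_{[k]}$ denotes its best rank-$k$ approximation. We make the following assumptions.

**No user is much heavier than average.** Each row has at most $s$ ones, and $s\le\gamma\|T\|_F^2/m$. In [KP17, Tan19], such a bound is imposed only on typical users. We impose it on all users. It holds with $\gamma=1$ if, as suggested in [Tan19, §5.1], each user likes a fixed number of products.

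**There is enough data.** Each column has at most $\Delta$ ones, and entries are revealed with probability $p$. For a sufficiently small absolute constant $c_0$, we assume
$$k\le\frac{\varepsilon^2p}{4}\cdot\frac{\|T\|_F^2}{\Delta},\qquad k\le c_0\frac{(\varepsilon p)^6}{\gamma^3}\,m. \tag{6}$$
Here $\|T\|_F^2/\Delta$ is the effective number of products. It equals $n$ when all products are equally popular, so (6) allows $k$ to be a small constant fraction of $\min(m,n)$. For $m\le n$ and constant $p$ and $\gamma$, (6) follows up to constants from the assumption $\|T\|_F^2\gtrsim nk/\varepsilon^6$ in [Tan19, Theorem 5.3].

**The parameters are known.** We are given $k,s,p,\gamma$, and a number
$$\kappa\ge\max\big(1,\ k\|T\|_2^2/\|T\|_F^2\big).$$
The choice $\kappa=\min(k,s)$ is always valid. Indeed, $\|T\|_2\le\|T\|_F$, and the bound $\|T\|_2^2\le s\Delta$ together with (6) gives $k\|T\|_2^2/\|T\|_F^2\le s$.

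For example, divide the products into $k$ categories of a fixed size, at least $4/(\varepsilon^2p)$. Suppose each user likes exactly $h$ categories, all categories are equally popular, and $m$ is a sufficiently large multiple of $k$. Then $T=T_{[k]}$, (6) holds, and $\kappa=h$ is valid, although $k=\Theta(n)$.

### 5.2 Matrix Sampling

As in [AM07, KP17, Tan19], each entry of $T$ is revealed independently with probability $p$. We split the revealed ones between two binary matrices $A$ and $B$.

Let $q=1-\sqrt{1-p}$, so $q\ge p/2$. A revealed one goes into $A$ only, into $B$ only, or into both, with probabilities $q(1-q)/p$, $q(1-q)/p$ and $q^2/p$. Then $A$ and $B$ are independent, and each keeps every one of $T$ independently with probability $q$. We store both as in Section 3, at a cost of $O(\log mn)$ per rating.

We will predict $B$ from $A$. Predicting one noisy copy from an independent one recovers their common mean, an idea used for denoising in [LMH+18].

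### 5.3 Proof of Theorem 2

**Theorem 2.** *Let $\varepsilon\in(0,1]$, and make the assumptions of Section 5.1. The stored matrices determine a nonnegative matrix $P$ with*
$$\mathrm E\|P-T\|_F^2\le\|T-T_{[k]}\|_F^2+\varepsilon^2\|T\|_F^2 .$$
*For every $i$ with $P_i\ne0$, a classical algorithm samples exactly from $\mathcal D_{P_i}$ in expected time*
$$\operatorname{poly}(\kappa,\gamma,1/\varepsilon,1/p)\cdot\frac{s}{\|P_i\|^2}\log(mn).$$

*Proof.* Apply Theorem 1 to $X=A/\sqrt s$ and $Y=B/\sqrt s$, with accuracy $\varepsilon_1$ and parameters
$$\varepsilon_1=\frac{\varepsilon^2q^2}{4\gamma},\qquad\lambda=\frac{\varepsilon_1m}k,\qquad\alpha^2=\frac{\kappa m}k .$$
The rows have norm at most one. Since $0\le A,B\le T$ entrywise, the squared spectral norms of $X$ and $Y$ are at most $\|T\|_2^2/s\le\kappa\|T\|_F^2/(ks)\le\alpha^2$. Also $\alpha^2\ge\lambda$, and the second condition in (6) gives $\lambda\ge C/\varepsilon_1^2$. Set $P=(\sqrt s/q)V$.

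**Correctness.** Let $\bar Y=\mathrm EY=qT/\sqrt s$ and $v=\mathrm E\|Y-\bar Y\|_F^2$. The prediction $\hat Y_{ij}$ uses only $X$ and $Y_{-i}$, so it is independent of $Y_{ij}$. Therefore
$$\sum_{i,j}\mathrm E(\hat Y_{ij}-Y_{ij})^2=\sum_{i,j}\mathrm E(\hat Y_{ij}-\bar Y_{ij})^2+v .$$

Let $\Pi$ project onto the top $k$ right singular vectors of $T$, so $\|\Pi\|_F^2=k$. The entries of $X-\bar Y$ and $Y-\bar Y$ are independent and centered. Hence
$$\mathrm E\|X\Pi-Y\|_F^2=\frac{q^2}s\|T-T_{[k]}\|_F^2+\frac{q(1-q)}s\sum_l\|T^{(l)}\|^2\|\Pi_l\|^2+v ,$$
and the sum over $l$ is at most $k\Delta$.

Now use Theorem 1 with $\mathrm{OPT}_\lambda\le\|X\Pi-Y\|_F^2+\lambda k$. Cancel $v$ and multiply by $s/q^2$ to get
$$\sum_{i,j}\mathrm E\Big(\frac{\sqrt s}q\hat Y_{ij}-T_{ij}\Big)^2\le\|T-T_{[k]}\|_F^2+\frac{k\Delta}q+\frac{2\varepsilon_1ms}{q^2}.$$
Each of the last two terms is at most $\varepsilon^2\|T\|_F^2/2$, by (6) and the choice of $\varepsilon_1$.

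Conditioned on $A$ and $B$, the number $P_{ij}$ is the $L^2$ norm of $(\sqrt s/q)\hat Y_{ij}$. Since $T_{ij}\ge0$, the triangle inequality shows that $\mathrm E\|P-T\|_F^2$ is at most the left side above.

**Runtime.** We have $K=\kappa/\varepsilon_1$ and $\|V_i\|^2=q^2\|P_i\|^2/s$, and each access costs $O(\log mn)$. $\square$

This gives the usual guarantee for individual users. Suppose $\|T-T_{[k]}\|_F\le\rho\|T\|_F$, and choose $\psi\in(0,1)$. By Markov's inequality, all but an expected $\psi$ fraction of users satisfy
$$\|P_i-T_i\|^2\le(\rho^2+\varepsilon^2)\frac{\|T\|_F^2}{\psi m}.$$
If such a user also has $\|T_i\|^2\ge\|T\|_F^2/(\gamma m)$, then $\|P_i-T_i\|\le\delta\|T_i\|$, where $\delta=\sqrt{\gamma(\rho^2+\varepsilon^2)/\psi}$.

Assume $\delta\le1/2$. Tang's Lemma 4.1 states that $\|\mathcal D_x-\mathcal D_y\|_{TV}\le2\|x-y\|/\|x\|$. So our sample is within $2\delta$ of a uniformly random product that the user likes, including the products not yet revealed. Also $s/\|P_i\|^2\le4\gamma^2$. For constant $p$ and $\gamma$, the expected time for these users is $\operatorname{poly}(\kappa,1/\varepsilon)\log(mn)$.

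## References

[AC17] S. Aaronson and L. Chen. Complexity-theoretic foundations of quantum supremacy experiments. *CCC*, 2017.

[AM07] D. Achlioptas and F. McSherry. Fast computation of low-rank matrix approximations. *J. ACM*, 2007.

[BBBV97] C. Bennett, E. Bernstein, G. Brassard, and U. Vazirani. Strengths and weaknesses of quantum computing. *SIAM J. Comput.*, 1997.

[BT24] A. Bakshi and E. Tang. An improved classical singular value transformation for quantum machine learning. *SODA*, 2024.

[BV92] L. Bottou and V. Vapnik. Local learning algorithms. *Neural Computation*, 1992.

[CGJ19] S. Chakraborty, A. Gilyén, and S. Jeffery. The power of block-encoded matrix powers. *ICALP*, 2019.

[CGL+22] N.-H. Chia, A. Gilyén, T. Li, H.-H. Lin, E. Tang, and C. Wang. Sampling-based sublinear low-rank matrix arithmetic framework for dequantizing quantum machine learning. *J. ACM*, 2022.

[Chi10] A. Childs. On the relationship between continuous- and discrete-time quantum walk. *Commun. Math. Phys.*, 2010.

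[CHKO26] S. Chakrabarti, D. Herman, J. L. Kim, and G. Ozgul. The quartic gap between quantum and dequantized algorithms for linear algebra is tight. arXiv:2610.42069.

[CHW12] K. Clarkson, E. Hazan, and D. Woodruff. Sublinear optimization for machine learning. *J. ACM*, 2012.

[CL99] E. Cohen and D. Lewis. Approximating matrix multiplication for pattern recognition tasks. *J. Algorithms*, 1999.

[CLRS14] C. Cooper, S. H. Lee, T. Radzik, and Y. Siantos. Random walks in recommender systems: exact computation and simulations. *WWW Companion*, 2014.

[CLW96] N. Cesa-Bianchi, P. Long, and M. Warmuth. Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. *IEEE Trans. Neural Networks*, 1996.

[CRRW20] C. Ciliberto, A. Rocchetto, A. Rudi, and L. Wossnig. Statistical limits of supervised quantum learning. arXiv:2001.10477.

[GL22] S. Gharibian and F. Le Gall. Dequantizing the quantum singular value transformation: hardness and applications to quantum chemistry and the quantum PCP conjecture. *STOC*, 2022.

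[GL24] A. Grønlund and K. G. Larsen. An exponential separation between quantum and quantum-inspired classical algorithms for linear systems. arXiv:2411.02087.

[GSLW19] A. Gilyén, Y. Su, G. H. Low, and N. Wiebe. Quantum singular value transformation and beyond. *STOC*, 2019.

[HBM+21] H.-Y. Huang, M. Broughton, M. Mohseni, R. Babbush, S. Boixo, H. Neven, and J. McClean. Power of data in quantum machine learning. *Nature Communications*, 2021.

[HHL09] A. Harrow, A. Hassidim, and S. Lloyd. Quantum algorithm for linear systems of equations. *Phys. Rev. Lett.*, 2009.

[KLM89] R. Karp, M. Luby, and N. Madras. Monte-Carlo approximation algorithms for enumeration problems. *J. Algorithms*, 1989.

[KP17] I. Kerenidis and A. Prakash. Quantum recommendation systems. *ITCS*, 2017.

[KP20] I. Kerenidis and A. Prakash. Quantum gradient descent for linear systems and least squares. *Phys. Rev. A*, 2020.

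[LAT21] Y. Liu, S. Arunachalam, and K. Temme. A rigorous and robust quantum speed-up in supervised machine learning. *Nature Physics*, 2021.

[LMH+18] J. Lehtinen, J. Munkberg, J. Hasselgren, S. Laine, T. Karras, M. Aittala, and T. Aila. Noise2Noise: learning image restoration without clean data. *ICML*, 2018.

[MS24] A. Montanaro and C. Shao. Quantum and classical query complexities of functions of matrices. *STOC*, 2024.

[Tan19] E. Tang. A quantum-inspired classical algorithm for recommendation systems. *STOC*, 2019. arXiv:1807.04271.

[ZZN+26] H. Zhao, A. Zlokapa, H. Neven, R. Babbush, J. Preskill, J. McClean, and H.-Y. Huang. Exponential quantum advantage in processing massive classical data. arXiv:2604.07639.

## A Deferred Proofs

*Proof of Lemma 4.3.* Let $\delta_u=\varepsilon(y_u-g_u)$ and $w_u=\sum_{v<u}\delta_vx_v$. Write $g_u=\langle w_u,x_u\rangle+\xi_u$. Conditioned on the earlier steps, $\xi_u$ has mean zero and variance at most $\sum_{v<u}\delta_v^2/\lceil\varepsilon M\rceil$.

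Let $L=\mathrm E\sum_u(g_u-y_u)^2$, so that $\mathrm E\sum_u\delta_u^2=\varepsilon^2L$. There are at most $M$ steps, so $\mathrm E\sum_u\xi_u^2\le\varepsilon L$. Set $e_u=y_u-\langle w_u,x_u\rangle$ and $e_u^*=y_u-\langle w,x_u\rangle$. Then
$$\mathrm E\sum_ue_u^2=L-\mathrm E\sum_u\xi_u^2\ge(1-\varepsilon)L .$$

Since $\|x_u\|\le1$,
$$\|w_{u+1}-w\|^2-\|w_u-w\|^2\le2\delta_u(e_u^*-e_u)+\delta_u^2 .$$
The conditional mean of $\delta_u$ is $\varepsilon e_u$, and $2e_u(e_u^*-e_u)\le(e_u^*)^2-e_u^2$. Summing over $u$ shows that the final vector satisfies
$$\mathrm E\|w_{\mathrm{end}}-w\|^2+\varepsilon(1-2\varepsilon)L\le\|w\|^2+\varepsilon\sum_u(e_u^*)^2. \tag{7}$$

Taking $w=0$ and using $\varepsilon\le1/4$ gives
$$L\le2\sum_uy_u^2,\qquad \mathrm E\|w_{\mathrm{end}}\|^2\le\varepsilon\sum_uy_u^2. \tag{8}$$
For general $w$, (7) gives $L\le\sum_u(e_u^*)^2+\|w\|^2/\varepsilon+2\varepsilon L$. Together with (8), this proves the first claim.

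For the second claim, apply (8) to the first $u-1$ examples:
$$\mathrm Eg_u^2\le\mathrm E\|w_u\|^2+\mathrm E\sum_{v<u}\delta_v^2\le(\varepsilon+2\varepsilon^2)\sum_{v<u}y_v^2\le2\varepsilon\sum_{v<u}y_v^2.\qquad\square$$

## B Lower Bounds

We first show that the known hardness of sparse linear algebra persists under the hypotheses of Theorem 1, and on a constant fraction of the rows. The proof uses a circuit-history construction, as in [HHL09]. Fourier sampling is also embedded into linear systems in [CHKO26].

We use the following result of Aaronson and Chen [AC17]. Given query access to $f:\{0,1\}^\ell\to\{\pm1\}$, sampling from the distribution $\hat f(z)^2$ to within total variation distance $1/40000$ takes $\Omega(2^\ell)$ classical queries.

**Theorem 3.** *For every $\lambda\ge1$ and $\ell\ge1$, there is a family of instances with $m=\Theta(\lambda\ell^42^\ell)$, $K=O(\ell^4)$, and at most three nonzero entries in each row of $X$ and of $Y$, with the following property. For each $i$ in a fixed third of the rows, $\|X_iW_\lambda\|\ge1/4$, and sampling from $\mathcal D_{X_iW_\lambda}$ to within distance $1/40000$ takes $\Omega(2^\ell)$ classical queries to $\mathrm{SQ}(X)$ and $\mathrm{SQ}(Y)$.*

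*Proof.* Let $U=H^{\otimes\ell}\operatorname{diag}(f)H^{\otimes\ell}$, where $H$ is the Hadamard gate, so $U_{xy}=\hat f(x\oplus y)$. This is a product of $h=2\ell+1$ orthogonal gates, each with at most two nonzero entries per row and column. Let $U_h,\dots,U_{2h-1}$ be these gates, and let the other $U_1,\dots,U_{3h-1}$ be the identity. Set $O_a=U_{a-1}\cdots U_1$. Then $O_a$ is the identity for $a\le h$, and $O_a=U$ for $a\ge2h$.

Let $X_0$ have $3h$ block rows and $3h-1$ block columns. Block $(a,a)$ is $U_a^T/\sqrt2$, block $(a+1,a)$ is $-\mathrm{Id}/\sqrt2$, and all other blocks are zero. Let $Y_0$ be a block column whose first $h$ blocks are the identity and whose other $2h$ blocks are zero.

Form $X$ and $Y$ by repeating every row $D=\lceil108\lambda h^3\rceil$ times. All rows have norm at most one. We have $\||X_0|\|_2\le3$ and $\|Y_0\|_2=\sqrt h$, so we can take $\alpha^2=9hD$. This gives $K=O(h^4)$.

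Let $\mathcal L$ be half the Laplacian of the path on $3h$ vertices. Block $(a,b)$ of $X_0X_0^T$ is $\mathcal L_{ab}O_aO_b^T$. The matrix $XW_\lambda$ consists of $D$ copies of $\phi(X_0X_0^T)Y_0$, where $\phi(x)=Dx/(Dx+\lambda)$. For $a>2h$, block $a$ of this prediction is therefore
$$\big(\phi(\mathcal L)\mathbf 1_{[h]}\big)_a\cdot U .$$

The kernel of $\mathcal L$ is spanned by the all-ones vector, and its other eigenvalues are at least $1/(9h^2)$. So $\phi(\mathcal L)$ is within $9h^2\lambda/D\le1/(12h)$, in spectral norm, of the projector orthogonal to the all-ones vector. The scalar above is thus within $1/12$ of $-1/3$.

Each row in these blocks is a multiple of some row $U_x$ and has norm at least $1/4$. A sample from it, shifted by $x$, is a Fourier sample of $f$. The magnitudes of the entries of $X$ and $Y$ do not depend on $f$, so each access can be simulated with at most one query to $f$. The bound of [AC17] finishes the proof. $\square$

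On these rows the true label is zero. The vector that is hard to sample is exactly the error of ridge regression, and a learner loses nothing by failing to reproduce it.

Finally, polynomial dependence on $K$ is necessary even for quantum algorithms.

**Proposition B.1.** *For $\varepsilon=1/10$ and arbitrarily large $K$, a quantum algorithm that produces held-out predictions satisfying $(\star)$ on all instances of Theorem 1 needs $\Omega(\sqrt K)$ entry queries in the worst case. On the hard instances, each row or column state can be prepared with one such query.*

*Proof.* Choose $X'\in\{\pm d^{-1/2}\}^{m\times d}$, $Y\in\{\pm1\}^{m\times1}$, $l\in[d]$ and $i\in[m]$ uniformly and independently. Let $X$ be $X'$ with column $l$ replaced by $Y/\sqrt d$. All magnitudes are known, so one phase query prepares any row or column state.

Take $\alpha^2=m$ and $\lambda=m/(10d)$, with $m$ large enough that $\lambda\ge C/\varepsilon^2$. Then $K=10d$. The choice $W=\sqrt d\,e_l$ shows that $\mathrm{OPT}_\lambda\le m/10$. By $(\star)$, the prediction has the same sign as $Y_i$ with probability at least $4/5$.

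Now run the same $Q$-query algorithm on $(X',Y_{-i})$. This input is independent of $Y_i$, so the sign is correct with probability at most $1/2$. The input is also independent of $l$, so each query places expected squared amplitude at most $1/d$ on column $l$. By the hybrid argument [BBBV97], the expected distance between the final states of the two runs is at most $2Q/\sqrt d$. Hence $2Q/\sqrt d\ge3/10$. $\square$
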